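# A Short Proof of the Likelihood Ratio Gradient Formulas for the Meixner Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Kawai's theorem on likelihood ratio estimators for the four parameter sensitivities of a Meixner expectation, and on the bias caused by truncating their series. The truncated estimators result from one substitution for the digamma function, and all three bias bounds are read off from the integral remainder of that substitution. The same integral justifies differentiation under the expectation. We assume only that the expectation exists for nearby values of the parameter being varied and, for strict inequalities, that the payoff is not almost everywhere zero. Two misprints in the published bound for the parameter $\delta$ are corrected, and an example shows that both corrections are necessary.

*Keywords:* Bias bounds; digamma function; exponential family; likelihood ratio method; Meixner distribution.

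*2020 Mathematics Subject Classification:* 65C05, 60E07, 33B15.

## 1 Introduction

Derivatives of expectations with respect to model parameters, such as the Greeks in finance, are often computed by simulation. The likelihood ratio method does this by multiplying the payoff by the score, and so needs no smoothness of the payoff. (See Glasserman [2] for the method and Glasserman and Liu [3] for Lévy-driven models.) The Meixner distribution [4, 10] suits this method because its density is explicit. (Its likelihood is studied in [6].) Three of its four scores, however, contain infinite series. Kawai [5, Theorem 3.1] truncated these series, added a correction for each tail, and bounded the remaining bias. His proof, the only one known to us, expands the scores into real series and compares their tails with integrals. The estimate for the $\delta$-series, whose terms need not be monotone, is left there as an analogous computation.

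In this paper, we prove the theorem without expanding the scores. All three truncations are the same operation: the digamma function $\psi$ is replaced by an elementary function $\psi_n$. The difference $\psi_n(z)-\psi(z)$ is the integral of $(z+t)^{-2}$ against a weight between $0$ and $1$, and the bias bounds come from replacing that weight by $1$. The same integral shows that, along each parameter, the score agrees with that of an exponential family up to a bounded error. One inequality then justifies all four differentiations.

The two tools are classical. The integral is the first Euler–Maclaurin remainder for $\psi$. It appears in Nörlund [8, §53], and Diamond and Straub [1] use such remainders to bound $\psi$ on the real axis. The domination inequality is adapted from the textbook argument for exponential families [7, Theorem 2.7.1]. The estimators and the bounds are Kawai's, and our contribution is the shorter route to them.

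The statement printed in [5] needs some repair. In the $\delta$-estimator a logarithm has the wrong sign, and in its bias bound a minimum should be a maximum. We prove the corrected form, which agrees with the last display in the proof in [5]. Also, the strict inequalities must exclude the zero payoff. Finally, the moment condition of [5], if imposed at a single parameter value, does not ensure that the expectation exists for nearby $\alpha$ or $\beta$. We assume just this existence, without which the derivatives have no meaning.

Section 2 fixes the notation and derives the remainder formula. Section 3 contains the theorem and its proof. The examples in Section 4 show that the repairs cannot be avoided.

## 2 Preliminaries

Let $\theta=(\alpha,\beta,\delta,\mu)$ with $\alpha>0$, $|\beta|<\pi$, $\delta>0$ and $\mu\in\mathbb R$. Under $\mathbb E_\theta$, the random variable $X$ has the Meixner density

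$$
f(x;\theta)=\frac{(2\cos(\beta/2))^{2\delta}}{2\pi\alpha\,\Gamma(2\delta)}\,e^{\beta y}\,|\Gamma(\delta+iy)|^2,\qquad y:=\frac{x-\mu}{\alpha}, \tag{2.1}
$$

which is positive and smooth in $(x,\theta)$. We write $Y:=(X-\mu)/\alpha$, $\psi:=\Gamma'/\Gamma$, and $\log$ for the principal logarithm.

For $\operatorname{Re}z>0$ and integers $n\ge0$, set

$$
\psi_n(z):=\log(z+n)-\sum_{k=0}^{n-1}\frac1{z+k}.
$$

The only fact about $\psi$ that the proof uses is the classical formula $\psi(z)=\lim_{n}\big(\ln n-\sum_{k=0}^{n-1}(z+k)^{-1}\big)$, a restatement of [9, (5.7.6)]. It says that $\psi_n(z)\to\psi(z)$. Integration by parts gives

$$
\psi_k(z)-\psi_{k+1}(z)=\frac1{z+k}-\int_k^{k+1}\frac{dt}{z+t}=\int_k^{k+1}\frac{k+1-t}{(z+t)^2}\,dt .
$$

Sum over $k\ge n$ and put $w(t):=\lfloor t\rfloor+1-t$. Then

$$
R_n(z):=\psi_n(z)-\psi(z)=\int_n^\infty\frac{w(t)}{(z+t)^2}\,dt,
\qquad\text{whereas}\qquad
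\frac1{z+n}=\int_n^\infty\frac{dt}{(z+t)^2}. \tag{2.2}
$$

Note that $0<w(t)<1$ for every non-integer $t$.

## 3 Main Results

Let $\Phi:\mathbb R\to\mathbb R$ be measurable. We call $\Phi$ *integrable along* one of the four parameters if $\mathbb E_{\theta'}[|\Phi(X)|]<\infty$ whenever $\theta'$ differs from $\theta$ by a sufficiently small change in that parameter. This means exactly that the function to be differentiated is defined near $\theta$. The hypothesis used in [5] is

$$
\mathbb E_\theta\big[|\Phi(X)|(1\vee|X|)\big]<\infty. \tag{3.1}
$$

For $n\ge1$, Kawai's approximations, with the sign of the last logarithm in (3.4) corrected, are

$$
\Xi_n^{(1)}:=\frac1\alpha\mathbb E_\theta\Big[\Phi(X)\Big(-1-\beta Y+\sum_{k=0}^{n-1}\frac{2Y^2}{(k+\delta)^2+Y^2}+2|Y|\Big(\frac\pi2-\tan^{-1}\frac{n+\delta}{|Y|}\Big)\Big)\Big], \tag{3.2}
$$

$$
\Xi^{(2)}:=\mathbb E_\theta\Big[\Phi(X)\Big(Y-\delta\tan\frac\beta2\Big)\Big], \tag{3.3}
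$$

$$
\Xi_n^{(3)}:=\mathbb E_\theta\Big[\Phi(X)\Big(2\ln\Big(2\cos\frac\beta2\Big)+2\sum_{k=0}^{n-1}\Big(\frac1{k+2\delta}-\frac{k+\delta}{(k+\delta)^2+Y^2}\Big)+\ln\frac{(n+\delta)^2+Y^2}{(n+2\delta)^2}\Big)\Big], \tag{3.4}
$$

$$
\Xi_n^{(4)}:=\frac1\alpha\mathbb E_\theta\Big[\Phi(X)\Big(-\beta+\sum_{k=0}^{n-1}\frac{2Y}{(k+\delta)^2+Y^2}+2\operatorname{sgn}(Y)\Big(\frac\pi2-\tan^{-1}\frac{n+\delta}{|Y|}\Big)\Big)\Big]. \tag{3.5}
$$

**Theorem 3.1.** *Suppose that $\Phi$ is not almost everywhere zero, and let $n\ge1$. Each of the following holds, provided that $\Phi$ is integrable along the parameter of differentiation:*

$$
\begin{aligned}
\big|\partial_\alpha\mathbb E_\theta[\Phi(X)]-\Xi_n^{(1)}\big|&<\frac2\alpha\,\mathbb E_\theta\Big[|\Phi(X)|\frac{Y^2}{(n+\delta)^2+Y^2}\Big],\\
\partial_\beta\mathbb E_\theta[\Phi(X)]&=\Xi^{(2)},\\
\big|\partial_\delta\mathbb E_\theta[\Phi(X)]-\Xi_n^{(3)}\big|&<\frac2{n+\delta}\,\mathbb E_\theta\Big[|\Phi(X)|\Big(\frac\delta{n+2\delta}\vee\frac{Y^2}{(n+\delta)^2+Y^2}\Big)\Big],\\
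\big|\partial_\mu\mathbb E_\theta[\Phi(X)]-\Xi_n^{(4)}\big|&<\frac2\alpha\,\mathbb E_\theta\Big[|\Phi(X)|\frac{|Y|}{(n+\delta)^2+Y^2}\Big].
\end{aligned}
$$

*Under the same proviso, $\Xi_n^{(1)}$, $\Xi_n^{(3)}$ and $\Xi_n^{(4)}$ converge to the respective derivatives as $n\to\infty$. For $\delta$ and $\mu$, the proviso follows from (3.1) at the single point $\theta$.*

If (3.1) is assumed for all parameters near $\theta$, the proviso holds trivially in all four cases.

*Proof.* Put $z:=\delta+iy$. The derivatives of $\ln|\Gamma(z)|^2$ in $\delta$ and $y$ are $2\operatorname{Re}\psi(z)$ and $-2\operatorname{Im}\psi(z)$. By (2.1), the scores $(S^{(1)},\dots,S^{(4)}):=\nabla_\theta\ln f$ are therefore

$$
\begin{aligned}
S^{(1)}&=yS^{(4)}-1/\alpha, & S^{(2)}&=y-\delta\tan(\beta/2),\\
S^{(3)}&=2\ln(2\cos(\beta/2))+2\operatorname{Re}\psi(z)-2\psi(2\delta), & S^{(4)}&=(2\operatorname{Im}\psi(z)-\beta)/\alpha .
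\end{aligned} \tag{3.6}
$$

Let $S_n^{(j)}$ be the same expressions with $\psi_n$ in place of $\psi$. Taking real and imaginary parts in the definition of $\psi_n$ shows that (3.2), (3.4) and (3.5) read $\Xi_n^{(j)}=\mathbb E_\theta[\Phi(X)S_n^{(j)}(X)]$.

*Step 1: the truncation error.* Let $y\ne0$. The function $-\operatorname{Im}(z+t)^{-2}=2y(\delta+t)/|z+t|^4$ has the sign of $y$. Comparing the two integrals in (2.2), we see that

$$
S^{(4)}-S_n^{(4)}=-\frac2\alpha\operatorname{Im}R_n(z)\quad\text{lies strictly between }0\text{ and }\frac2\alpha\,\frac{y}{(n+\delta)^2+y^2}. \tag{3.7}
$$

The error $S^{(1)}-S_n^{(1)}$ is $y$ times this one.

For $\zeta=z$ and for $\zeta=2\delta$ we have $|\zeta+t|>\delta+t$, so $(\delta+t)^{-2}-\operatorname{Re}(\zeta+t)^{-2}>0$. The same comparison gives

$$
0<R_n(\delta)-\operatorname{Re}R_n(\zeta)<\frac1{n+\delta}-\operatorname{Re}\frac1{n+\zeta}.
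$$

Since $S^{(3)}-S_n^{(3)}=2(R_n(2\delta)-\operatorname{Re}R_n(z))$, subtracting the case $\zeta=2\delta$ from the case $\zeta=z$ yields

$$
-\frac2{n+\delta}\cdot\frac{\delta}{n+2\delta}<S^{(3)}-S_n^{(3)}<\frac2{n+\delta}\cdot\frac{y^2}{(n+\delta)^2+y^2}. \tag{3.8}
$$

*Step 2: differentiation under the integral.* By (2.2), $|\log z-\psi(z)|\le\int_0^\infty(y^2+t^2)^{-1}dt=\pi/(2|y|)$. Also $|\log z-\log(iy)|\le\delta/|y|$. Hence

$$
\psi(z)=\ln|y|+\frac{i\pi}2\operatorname{sgn}(y)+O(1/|y|).
$$

Let $\lambda$ be one of $1/\alpha$, $\beta$, $\delta$, $\mu$. In the first case $\partial_\lambda=-\alpha^2\partial_\alpha$. Insert the last estimate into (3.6) when $|y|\ge1$, and use continuity when $|y|\le1$. We obtain $\partial_\lambda\ln f=W(x)+O(1)$, uniformly in $x\in\mathbb R$ and locally uniformly in $\theta$, where

$$
W(x)=\beta x-\pi|x|,\qquad x/\alpha,\qquad 2\ln(1+|x|),\qquad 0,
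$$

respectively. In each case $W$ does not depend on $\lambda$. Write $f_t$ for the density with $\lambda+t$ in place of $\lambda$. Integrating in $t$, we find a constant $C$ such that

$$
\big|\ln(f_t/f_0)-tW\big|\le C|t|\qquad\text{for all }x\text{ and all small }t. \tag{3.9}
$$

For $\lambda=\delta$ or $\mu$ and small $t$, this gives $f_t\le e^{C|t|}(1+|x|)f_0$, which proves the last sentence of the theorem.

Now let $\Phi$ be integrable along the chosen parameter, and fix a small $\eta>0$. For $0<|t|\le\eta$, (3.9) and the convexity of the exponential give

$$
\frac{|f_t-f_0|}{|t|}\le f_0\,\frac{e^{|t|(|W|+C)}-1}{|t|}\le f_0\,\frac{e^{\eta(|W|+C)}}{\eta}\le\frac{e^{2\eta C}}{\eta}\,(f_\eta+f_{-\eta}).
$$

The right side is integrable against $|\Phi|$. By dominated convergence, the corresponding $\Phi(X)S^{(j)}(X)$ is integrable, and its expectation is the partial derivative of $\mathbb E_\theta[\Phi(X)]$. This settles the case of $\beta$.

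*Step 3: conclusion.* For $j=1,3,4$, the error $S^{(j)}-S_n^{(j)}$ is bounded by Step 1. So $\Xi_n^{(j)}$ exists, and its bias equals $\mathbb E_\theta[\Phi(X)(S^{(j)}-S_n^{(j)})(X)]$. Integrating the bounds of Step 1 against $|\Phi|f$ gives the three inequalities. They are strict because $f>0$ and $\Phi\neq0$ on a set of positive measure. Their right sides tend to zero by dominated convergence. $\square$

Keeping the signs in Step 1 also recovers [5, Corollary 3.2].

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, suppose that $\Phi\ge0$, and put $D_n:=(n+\delta)^2+Y^2$. Then*

$$
\begin{aligned}
0&<\partial_\alpha\mathbb E_\theta[\Phi(X)]-\Xi_n^{(1)}<\frac2\alpha\mathbb E_\theta\Big[\Phi(X)\frac{Y^2}{D_n}\Big],\\
\frac{-2\delta\,\mathbb E_\theta[\Phi(X)]}{(n+\delta)(n+2\delta)}&<\partial_\delta\mathbb E_\theta[\Phi(X)]-\Xi_n^{(3)}<\frac2{n+\delta}\mathbb E_\theta\Big[\Phi(X)\frac{Y^2}{D_n}\Big],\\
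\frac2\alpha\mathbb E_\theta\Big[\Phi(X)\frac{Y\wedge0}{D_n}\Big]&<\partial_\mu\mathbb E_\theta[\Phi(X)]-\Xi_n^{(4)}<\frac2\alpha\mathbb E_\theta\Big[\Phi(X)\frac{Y\vee0}{D_n}\Big].
\end{aligned}
$$

*Proof.* Integrate the two-sided bounds of Step 1 against $\Phi f$. $\square$

## 4 Illustrations

The two examples below are not needed for the proof. They account for the differences between Theorem 3.1 and the statement printed in [5].

We begin with the $\delta$-bound, which is printed with a minus sign before the last logarithm in (3.4) and with $\wedge$ in place of $\vee$. Take $\delta=n=1$, and let $\Phi$ be the indicator of $[\mu-r,\mu+r]$. Divide both sides of the bound by $\mathbb E_\theta[\Phi(X)]$ and let $r\downarrow0$. By continuity, each side tends to its integrand evaluated at $y=0$. Apart from the common term $2\ln(2\cos(\beta/2))$, the score at $y=0$ is $2\psi(1)-2\psi(2)=-2$, and its truncation is $-1\pm\ln(4/9)$ according to the sign chosen. The left side therefore tends to

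$$
1-\ln\tfrac94\approx0.189\quad\text{(plus sign)},\qquad 1+\ln\tfrac94\approx1.811\quad\text{(minus sign)}.
$$

The right side tends to $1/3$ with $\vee$ and to $0$ with $\wedge$. Of the four combinations, only the one in Theorem 3.1 is valid. Under (3.1), the limit formula for $\partial_\delta$ holds with either sign, because the logarithm in question tends to zero and is bounded in modulus by $\ln4+\ln(1+Y^2)$.

Next, fix $\theta$ and take $\Phi(x):=1/\big((1+x^4)f(x;\theta)\big)$, which satisfies (3.1) at $\theta$. By (3.9),

$$
\int_{\mathbb R}\Phi(x)f_t(x)\,dx\ge e^{-C|t|}\int_{\mathbb R}\frac{e^{tW(x)}}{1+x^4}\,dx .
$$

For $\lambda=\beta$, the right side is infinite for every small $t\ne0$. For $\lambda=1/\alpha$, it is infinite for every small $t<0$, since $W(x)\le-(\pi-|\beta|)|x|$. Thus neither $\partial_\alpha\mathbb E_\theta[\Phi(X)]$ nor $\partial_\beta\mathbb E_\theta[\Phi(X)]$ exists, and for these two parameters the proviso of Theorem 3.1 cannot be replaced by (3.1) at a single point.
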